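# Ridge approximation of radial functions: the exact order in $L^2$ and sharp comparison with polynomials in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a radial function on the unit disc. Denote by $\mathcal{NRA}_n(f)_p$ its best $L^p$-approximation by sums of $n$ planar waves with free profiles and directions, and by $\mathcal{PA}_N(f)_p$ its best approximation by algebraic polynomials of degree at most $N$. Oskolkov proved that $\mathcal{PA}_{3n}(f)_2\le c_0\,\mathcal{NRA}_n(f)_2$ and conjectured an analogue in all $L^p$.

For $p=2$ we replace this one-sided estimate by an equivalence, valid for every radial $f$ and every $n$:
$$\tfrac1{\sqrt2}\,\mathcal E_n(f)\le \mathcal{NRA}_n(f)_2\le \tfrac{\pi}{\sqrt2}\,\mathcal E_n(f).$$
Here $\mathcal E_n(f)^2$ is the greatest convex minorant of the sequence $\mathcal{PA}_{2n-1}(f)_2^2$.

For $1\le p<\infty$ we prove that
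$$\mathcal{PA}_{3n}(f)_p\le C_p\,n^{\max(1/p-1/2,\;1-2/p)}\,\mathcal{NRA}_n(f)_p,$$
and that this factor is sharp in order. For each $p\ne2$, including $p=\infty$, the inequality with a constant factor is false, even if $3n$ is replaced by any larger fixed multiple of $n$.

*Math. Subject Classification:* 41A30, 41A25, 41A55, 42B15.

*Keywords and Phrases:* ridge approximation, radial functions, quadrature formulas, Blaschke products, Fourier multipliers.

## 1 Introduction

Let $\mathbb B$ be the closed unit disc, $\|\cdot\|_p$ the norm of $L^p(\mathbb B)$, and $\mathbf e_\theta=(\cos\theta,\sin\theta)$. Denote by $\mathcal R_n$ the set of sums
$$R(\mathbf x)=\sum_{j=1}^nF_j(\mathbf x\cdot\mathbf e_{\theta_j})$$
with terms in $L^p(\mathbb B)$, and by $\mathcal P_N$ the polynomials in two variables of degree at most $N$. Put
$$\mathcal{NRA}_n(f)_p:=\inf_{R\in\mathcal R_n}\|f-R\|_p,\qquad \mathcal{PA}_N(f)_p:=\min_{P\in\mathcal P_N}\|f-P\|_p .$$
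The index $p=2$ will be omitted. Functions may be complex-valued. In the examples of Section 5, the real or the imaginary part gives a real example.

The main theorem of Oskolkov [1] states that, for radial $f$,
$$c_0^{-1}\,\mathcal{PA}_{3n}(f)\le\mathcal{NRA}_n(f)\le\mathcal{PA}_{n-1}(f).\tag{1}$$
He later showed (see [2]) that $n$ equidistributed directions give an error comparable with $\mathcal{PA}_{2n-1}(f)$. For free directions he obtained estimates of the form
$$\mathcal{NRA}_n(f)\ge c\,\sqrt{1-n/M}\;\mathcal{PA}_{2M}(f),\qquad M>n.\tag{2}$$
Konovalov, Leviatan and Maiorov [3] extended (1) to balls of higher dimension, again in $L^2$ and with a constant factor in the index. The results for other metrics that we know of, such as those in [3] and [4], concern classes of functions.

These results leave two questions. First, they determine the order of $\mathcal{NRA}_n(f)$ only under regularity conditions such as $\mathcal{PA}_n(f)=O(\mathcal{PA}_{3n}(f))$. Already for geometric decay of $\mathcal{PA}_n(f)$, the upper and lower bounds differ by an unbounded factor. Second, the first open problem in [1, Section 4] is to treat $p\neq2$, where an analogue of (1) is conjectured.

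To answer the first question, define
$$\mathcal E_n(f)^2:=\inf_{1\le a\le n<b}\left\{\frac{b-n}{b-a}\,\mathcal{PA}_{2a-1}(f)^2+\frac{n-a}{b-a}\,\mathcal{PA}_{2b-1}(f)^2\right\},\tag{3}$$
where $a,b$ are integers. This is the value at $n$ of the greatest convex minorant of $\{\mathcal{PA}_{2k-1}(f)^2\}_{k\ge1}$.

**Theorem 1.** *For every radial $f\in L^2(\mathbb B)$,*
$$\frac1{\sqrt2}\,\mathcal E_n(f)\le\mathcal{NRA}_n(f)\le\frac\pi{\sqrt2}\,\mathcal E_n(f),\qquad n=1,2,\dots$$

Thus the polynomial approximations of a radial function determine all its ridge approximations to within a factor $\pi$. No regularity is assumed.

**Corollary.** *Let $f\in L^2(\mathbb B)$ be radial.*

1) *For integers $M\ge n$,*
$$\mathcal{NRA}_n(f)\ge\sqrt{\tfrac{M+1-n}{2M}}\;\mathcal{PA}_{2M-1}(f).$$
*In particular, (2) holds, and (1) holds with $c_0=\sqrt6$.*

2) *The inequalities*
$$\tfrac1{\sqrt2}\,\mathcal{PA}_{2n-1}(f)\le\mathcal{NRA}_n(f)\le\mathcal{PA}_{2n-1}(f)$$
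*hold for infinitely many $n$. They hold for all $n$ if the sequence $\mathcal{PA}_{2k-1}(f)^2$ is convex.*

3) *For each $n$ there is a radial polynomial $g$ with $\mathcal{PA}_{2n-1}(g)=1$ and $\mathcal{NRA}_n(g)\le\pi/\sqrt{2n}$.*

In [2] it is asked for which functions the error with free directions is $o(\cdot)$ of the error with equidistributed ones. By part 2), no non-polynomial radial function has this property. By part 3), the convex minorant cannot be dispensed with.

For the second question, let $\mathcal K_p(n,A)\le\infty$ be the least constant such that
$$\mathcal{PA}_{An}(f)_p\le\mathcal K_p(n,A)\,\mathcal{NRA}_n(f)_p\quad\text{for all radial } f\in L^p(\mathbb B).$$
Put
$$\gamma(p):=\frac1p-\frac12\quad(1\le p\le2),\qquad \gamma(p):=1-\frac2p\quad(2\le p\le\infty).$$

**Theorem 2.** *Let $1\le p<\infty$. For every radial $f\in L^p(\mathbb B)$,*
$$\frac{1}{C_p\,n^{\gamma(p)}}\,\mathcal{PA}_{3n}(f)_p\le\mathcal{NRA}_n(f)_p\le\mathcal{PA}_{2n-1}(f)_p,\qquad n=1,2,\dots\tag{4}$$
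*The factor is sharp: $\mathcal K_p(n,3)\asymp n^{\gamma(p)}$ as $n\to\infty$.*

**Theorem 3.** *Let $1\le p\le\infty$, $p\ne2$, and $A\ge3$. Then $\mathcal K_p(n,A)\to\infty$ as $n\to\infty$. If $p>2$, then $\mathcal K_p(n,A)\ge c(p,A)\,n^{1-2/p}$ for $n\ge2$.*

Theorem 2 contains (1) as the case $p=2$. Theorem 3 shows that the conjectured analogue fails for every other $p$.

Section 2 lists the facts taken from [1]. Theorem 1 is proved in Section 3, the estimate (4) in Section 4, and the lower bounds for $\mathcal K_p$ in Section 5.

## 2 Chebyshev–Fourier expansions and quadrature formulas

**1. Chebyshev ridge polynomials.** The polynomials
$$u_m(s)=\frac{\sin((m+1)\arccos s)}{\sqrt{\pi(1-s^2)}}$$
are orthonormal with the weight $2\sqrt{1-s^2}$. We write $\hat F(m)$ for the coefficients of $F$ in this system.

By [1, (8), (9)], $u_m(\mathbf x\cdot\mathbf e_\theta)\perp\mathcal P_{m-1}$ in $L^2(\mathbb B)$, and for every complex measure $\mu$ on the circle
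$$\Big\|\int u_m(\mathbf x\cdot\mathbf e_\theta)\,d\mu(\theta)\Big\|_2^2=\frac1{m+1}\sum_{l=-m,\,-m+2,\dots,\,m}\Big|\int e^{il\theta}d\mu(\theta)\Big|^2.\tag{5}$$

**2. Radial functions.** The polynomials
$$\Lambda_m(\mathbf x):=\frac{\sqrt{2m+1}}{2\pi}\int_0^{2\pi}u_{2m}(\mathbf x\cdot\mathbf e_\theta)\,d\theta,\qquad m\ge0,$$
form an orthonormal basis of the radial functions. If $f=\sum c_m\Lambda_m$, then
$$E(k):=\sum_{m\ge k}|c_m|^2=\mathcal{PA}_{2k-1}(f)^2=\mathcal{PA}_{2k-2}(f)^2,\qquad k\ge1.$$

**3. Equidistributed directions.** The integrand defining $\Lambda_m$ is a trigonometric polynomial of degree $m$ in $2\theta$. For $m<n$ the integral is therefore computed exactly by the rectangle rule with nodes $\pi j/n$, $1\le j\le n$. Hence all radial polynomials in $\mathcal P_{2n-1}$ belong to $\mathcal R_n$.

Averaging over rotations shows that a radial function has a radial best polynomial approximation in $L^p$. This proves the right inequality in (4).

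**4. Duality.** For a nonempty finite set $Z=\{z_j\}$ on the unit circle, put
$$q_m(Z):=\min_{\{w_j\}\subset\mathbb C}\ \sum_{|k|\le m}\Big|\delta_{k0}-\sum_jw_jz_j^k\Big|^2 .$$
This is the squared error of the best quadrature formula with nodes $Z$ for trigonometric polynomials of degree $m$. Clearly $0=q_0\le q_1\le\dots\le1$.

Expand the profiles $F_j$ in the $u_m$, put $z_j=e^{2i\theta_j}$, and apply (5) in each degree. This gives the duality relation of [1, Lemma 1] in the form
$$\mathcal{NRA}_n(f)^2=\inf_{1\le|Z|\le n}\ \sum_{m\ge0}|c_m|^2q_m(Z).\tag{6}$$

If $T(z)=\sum_{|k|\le m}T_kz^k$ vanishes on $Z$, then $T_0=\sum_kT_k(\delta_{k0}-\sum_jw_jz_j^k)$ for all weights. Consequently
$$|T_0|^2\le q_m(Z)\sum_k|T_k|^2.\tag{7}$$

**5. Bounded polynomials with prescribed zeros.** The following consequence of a theorem of Kashin [5] is contained in [1, Lemma 3 and its proof]. *There is an absolute constant $C_0$ such that, for $m\ge3n/2$ and any $n$ points, some real trigonometric polynomial of degree at most $m$ vanishes at these points, has mean value $1$, and is bounded in modulus by $C_0$.* We use it only in Section 4.

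## 3 Simultaneous quadrature and the order of $\mathcal{NRA}$ in $L^2$

In (6), one set of nodes must serve all degrees, so the degrees cannot be optimized separately. The next two lemmas describe what a single set can achieve.

**Lemma 1.** *If $1\le|Z|\le n$, then $2\sum_{m=0}^{M-1}q_m(Z)\ge M-n$ for every $M\ge1$.*

*Proof.* Give the algebraic polynomials of degree less than $M$ the orthonormal basis $1,z,\dots,z^{M-1}$. Let $\Pi$ be the orthogonal projection onto those that vanish on $Z$, and put
$$d_k:=\langle\Pi z^k,z^k\rangle=\|\Pi z^k\|^2.$$
Then $\sum_k d_k=\operatorname{tr}\Pi\ge M-n$.

The trigonometric polynomial $z^{-k}\,\Pi z^k$ vanishes on $Z$ and has degree at most $m(k):=\max(k,M-1-k)$. Its constant term and its squared norm both equal $d_k$. By (7), $d_k\le q_{m(k)}(Z)$. Each value of $m(k)$ occurs at most twice, so summation in $k$ proves the lemma. ∎

For a single degree, the lower bound $q_m\ge1-n/(m+1)$ is known; see [6], and [1, Appendix] for a bound of the same type. What matters below is that Lemma 1 controls the sum over the degrees.

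**Lemma 2.** *Let $1\le a\le n<b$ and $\rho:=(b-n)/(b-a)$. There is a set $Z$ of $n$ nodes with*
$$q_{a-1}(Z)=0,\qquad q_{b-1}(Z)\le\frac{\pi^2}2\,\rho .$$

*Proof.* Put $h=b-n$ and $\kappa=\pi^2/2$.

*Case 1: $\rho>1/2$.* Take the $n$-th roots of unity. Then $q_{n-1}=0$ and $q_{b-1}\le1<\kappa\rho$.

*Case 2: $2a\le n$.* Take any $n$ of the $b$-th roots of unity. Since $2a-1\le n$, the Vandermonde system for $|k|<a$ is solvable, and $q_{a-1}=0$.

With the weights $1/b$, the error at a frequency $|k|<b$ is $\varepsilon_k=b^{-1}\sum z^k$, the sum being over the $h$ omitted roots. The discrete Parseval identity gives $\sum_{k=0}^{b-1}|\varepsilon_k|^2=h/b$. Hence $q_{b-1}\le2h/b\le2\rho$.

*Case 3: $\rho\le1/2$ and $2a>n$.* Put
$$\ell:=\lfloor1/\rho\rfloor-1\ge1,\qquad a':=b-h\ell .$$
Then $a'\ge a+h$, and so $2a'>b$. With $\alpha=\pi/(2\ell+1)$, let
$$U(z):=\sum_{k=0}^{\ell-1}\cos\big((k+\tfrac12)\alpha\big)z^k,\qquad U^*(z):=z^{\ell-1}U(1/z)=\sum_{k=0}^{\ell-1}\sin\big((k+1)\alpha\big)z^k .$$
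The coefficients of $U$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $U$ has no zeros in $|z|\le1$. Thus $B=U^*/U$ is a Blaschke product of degree $\ell-1$.

Put $c=2\sin(\alpha/2)$. The identity $c\sum_{j\le k}\cos((j+\frac12)\alpha)=\sin((k+1)\alpha)$ says that $U^*=cU/(1-z)+O(z^\ell)$. Therefore
$$B(z)=c\,(1+z+\dots+z^{\ell-1})+O(z^\ell).$$

The Blaschke product $I(z):=z^{a'}B(z^h)$ has degree $a'+h(\ell-1)=n$. The equation $I(z)=1$ has $n$ simple roots $z_j$, all on the unit circle. We take them as nodes. Since $I(\infty)=\infty$, partial fractions give
$$\frac1{1-I(z)}=\sum_{j=1}^n\frac{w_j}{1-\bar z_jz},\qquad w_j=\frac1{z_jI'(z_j)}>0 .$$
On the other hand, because $2a'>b$,
$$\frac1{1-I(z)}=1+c\sum_{i=0}^{\ell-1}z^{a'+ih}+O(z^b).$$

Compare Taylor coefficients. The moments $s_k=\sum_j w_jz_j^k=\overline{s_{-k}}$ satisfy $s_0=1$ and $s_k=0$ for $0<|k|<a'$. Hence $q_{a-1}=0$. Moreover,
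$$\Sigma:=\sum_{0<|k|<b}|s_k|^2=2\ell c^2\le\frac{2\pi^2\ell}{(2\ell+1)^2}\le\frac\kappa{\ell+1}.$$
The weights $w_j/(1+\Sigma)$ give
$$q_{b-1}\le\frac\Sigma{1+\Sigma}\le\frac\kappa{\ell+1+\kappa}\le\kappa\rho ,$$
since $\ell+2>1/\rho$. ∎

Deleting nodes from an exact formula, as in Case 2, is a known device (cf. [6]). The formula in Case 3 is a Szegő quadrature formula [7], and $B$ is the classical Carathéodory–Fejér extremal function for equal Taylor coefficients.

**Proof of Theorem 1.** Take $Z$ from Lemma 2. By (6) and the monotonicity of $q_m$,
$$\mathcal{NRA}_n(f)^2\le\kappa\rho\,\big(E(a)-E(b)\big)+E(b)\le\kappa\,\big(\rho E(a)+(1-\rho)E(b)\big).$$
The infimum over $a,b$ gives the upper estimate.

For the lower estimate, fix $Z$ with $1\le|Z|\le n$ and put $\sigma_m=\min(1,2q_m(Z))$. This sequence is nondecreasing, and $\sigma_0=0$. The indices with $\sigma_m<1$ form an initial segment, so Lemma 1 gives
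$$\sum_{m\ge0}(1-\sigma_m)\le n .$$
Hence $\sigma_m=\mathbb P(X\le m)$ for some random integer $X\ge1$ with $\mathbb EX\le n$.

Let $\check E$ be the greatest convex function on $[1,\infty)$ with $\check E(k)\le E(k)$ at the integers. It is bounded, hence nonincreasing, and $\check E(n)=\mathcal E_n(f)^2$. By Jensen's inequality,
$$2\sum_m|c_m|^2q_m(Z)\ge\sum_m|c_m|^2\,\mathbb P(X\le m)=\mathbb E\,[E(X)]\ge\check E(\mathbb EX)\ge\check E(n).$$
Now apply (6). ∎

**Proof of the Corollary.** 1) The linear function $k\mapsto E(M)(M+1-k)/M$ lies below $E(k)$ at all integers $k\ge1$. For (1), take $M=\lfloor3n/2\rfloor+1$.

2) The upper inequality was proved in Section 2. The lower one holds whenever $\check E(n)=E(n)$. For convex $E$ this is so for all $n$. In general it is so when $n$ minimizes $E(k)+\varepsilon k$ for some $\varepsilon>0$. If $f$ is not a polynomial, these minimizers tend to infinity as $\varepsilon\to0$. For polynomials the assertion is trivial.

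3) Take $g=\Lambda_n$, and $a=1$, $b=n+1$ in (3). ∎

## 4 Comparison of $\mathcal{NRA}$ and $\mathcal{PA}$ in $L^p$

Fix directions $\theta_1,\dots,\theta_n$ and put $m=\lfloor3n/2\rfloor+1$. By item 5 of Section 2, applied at the points $2\theta_j$, there is a real polynomial
$$t(\theta)=\sum_{|k|\le m}t_ke^{2ik\theta},\qquad t_0=1,\quad t(\theta_j)=0,\quad|t|\le C_0 .$$
Let $t(D)$ be the Fourier multiplier on $L^2(\mathbb R^2)$ with symbol $t(\arg\boldsymbol\eta)$. Let $\mathcal M$ denote averaging over rotations. Since $t_0=1$, we have $\mathcal M\,t(D)\mathcal M=\mathcal M$.

**Lemma 3.** *Let $f$ be a radial polynomial, and let $R=\sum F_j(\mathbf x\cdot\mathbf e_{\theta_j})$ have polynomial profiles. Then for some $P\in\mathcal P_{3n}$*
$$f-P=\mathcal M\,t(D)\big[(f-R)\mathbf 1_{\mathbb B}\big]\quad\text{a.e. in }\mathbb B.$$

*Proof.* The function $Q(\boldsymbol\eta)=|\boldsymbol\eta|^{2m}t(\arg\boldsymbol\eta)$ is a homogeneous polynomial of degree $2m$, and $Q(\mathbf e_{\theta_j})=0$. Hence $Q(\partial)R=0$. In the sense of distributions,
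$$\Delta^m\,t(D)[R\mathbf 1_{\mathbb B}]=Q(\partial)[R\mathbf 1_{\mathbb B}],$$
and the right side vanishes in the open disc.

Thus $P:=\mathcal M\,t(D)[R\mathbf 1_{\mathbb B}]$ is radial and satisfies $\Delta^mP=0$ in the open disc. Such a function is a polynomial of degree at most $2m-2\le3n$. This follows by induction on $m$: radial harmonic functions in a disc are constant, and $\Delta|\mathbf x|^{2j}=4j^2|\mathbf x|^{2j-2}$.

Finally, $\mathcal M\,t(D)[f\mathbf 1_{\mathbb B}]=f\mathbf 1_{\mathbb B}$. ∎

It remains to estimate the operator $\mathcal M\,t(D)$. We do this through its adjoint $t(D)\mathcal M$.

**Lemma 4.** *For radial $g\in L^2(\mathbb R^2)$ and almost all $\mathbf x$,*
$$|t(D)g(\mathbf x)|\le C|g(\mathbf x)|+C\int_0^1V(w)\,\big|g(\sqrt{1-w}\,\mathbf x)\big|\,dw,\tag{8}$$
*where $C$ is absolute and $V(w):=w^{-3/4}\min\{m,\ m^{1/2}(1-w)^{-1/4}\}$.*

*Proof.* Both sides depend continuously on $g$ in $L^2$, so we may assume that $g$ is a Schwartz function. We use only the form of $t$ and the bound $|t|\le C_0$. After a dilation and a rotation, we may therefore take $\mathbf x=\mathbf e_0$.

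Fourier inversion in polar coordinates gives an even bounded continuous function $h$ such that, for all $\mathbf y$,
$$g(\mathbf y)=\frac1{2\pi}\int_0^{2\pi}h(\mathbf y\cdot\mathbf e_\theta)\,d\theta,\qquad t(D)g(\mathbf y)=\frac1{2\pi}\int_0^{2\pi}t(\theta)h(\mathbf y\cdot\mathbf e_\theta)\,d\theta .$$
Write $\tau(\theta):=\frac12(t(\theta)+t(-\theta))=\omega(\sin^2\theta)$, where $\omega$ is an algebraic polynomial of degree at most $m$. With $H(y)=h(\sqrt{1-y})/\sqrt{1-y}$, a change of variables gives
$$t(D)g(\mathbf e_0)=\frac1\pi\int_0^1\frac{\omega(y)}{\sqrt y}H(y)\,dy,\qquad g(\sqrt{1-w}\,\mathbf e_0)=\frac1\pi\int_w^1\frac{H(y)\,dy}{\sqrt{y-w}} .$$

Introduce the polynomial $\Psi(w):=\frac2\pi\int_0^{\pi/2}\omega(w\sin^2\varphi)\,d\varphi$. Abel's inversion formula, which can be checked on monomials, reads
$$\frac{\omega(y)}{\sqrt y}=\frac{\Psi(0)}{\sqrt y}+\int_0^y\frac{\Psi'(w)\,dw}{\sqrt{y-w}} .$$
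Consequently
$$t(D)g(\mathbf e_0)=\Psi(0)\,g(\mathbf e_0)+\int_0^1\Psi'(w)\,g(\sqrt{1-w}\,\mathbf e_0)\,dw .$$
Since $|\Psi(0)|\le C_0$, it suffices to prove that $|\Psi'|\le CV$.

For $w=\sin^2\alpha$, $0<\alpha<\pi/2$, we have
$$\Psi'(w)=\frac1{\pi w}\int_0^\alpha\tau'(\theta)G(\theta)\,d\theta,\qquad G(\theta):=\frac{\sin\theta}{\sqrt{\sin^2\alpha-\sin^2\theta}} .$$
The function $G$ is increasing. Also
$$\sin^2\alpha-\sin^2\theta=\sin(\alpha-\theta)\sin(\alpha+\theta)\ge\tfrac2\pi(\alpha-\theta)\sin\alpha\cos\alpha,$$
so $G(\theta)\le C\sqrt{\tan\alpha}\,(\alpha-\theta)^{-1/2}$.

Split the integral at $\max(0,\alpha-1/m)$. On the first part use the second mean value theorem and $|\tau|\le C_0$. On the second part use Bernstein's inequality $|\tau'|\le2mC_0$. Each part is at most $C\sqrt{m\tan\alpha}$ in modulus. Thus
$$|\Psi'(w)|\le C\,m^{1/2}w^{-3/4}(1-w)^{-1/4}.$$

In particular, $|\Psi'|\le Cm$ on $[\frac12,1-\frac1{4m^2}]$. Since $\deg\Psi'<m$, Chebyshev's bound for the growth of a polynomial outside an interval extends this estimate to $[\frac12,1]$. The extra factor is at most $\cosh\big(m\operatorname{arccosh}(1+2m^{-2})\big)\le\cosh2$. Hence $|\Psi'|\le CV$. ∎

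**Proof of the left inequality in (4).** Let $S=t(D)\mathcal M$, and recall that $\mathcal M$ is a contraction in every $L^p(\mathbb R^2)$. On functions from $L^2(\mathbb R^2)$, the operator $S$ satisfies three bounds.

- Its $L^2$ norm is at most $C_0$.
- Its $L^\infty$ norm is at most $Cm^{1/2}$, by (8), since $\int_0^1V\le Cm^{1/2}$.
- Its weak type $(1,1)$ norm is at most $Cm$.

To see the third bound, take $g$ radial and split the integral in (8) at $w=1/2$. The part $w\le1/2$ has $L^1$ norm at most $Cm\|g\|_{L^1}$. The part $w\ge1/2$ is pointwise at most
$$Cm\int_0^1|g(\sqrt{1-w}\,\mathbf x)|\,dw\le\frac{Cm}{\pi|\mathbf x|^2}\,\|g\|_{L^1}.$$

Let $1/p+1/p'=1$. Interpolation (Riesz–Thorin for $p<2$, Marcinkiewicz for $2<p<\infty$) gives
$$\|S\|_{L^{p'}\to L^{p'}}\le C_p\,m^{\gamma(p)}.$$
The adjoint $\mathcal M\,t(D)$ obeys the same bound in $L^p$. By Lemma 3,
$$\mathcal{PA}_{3n}(f)_p\le C_p\,n^{\gamma(p)}\|f-R\|_p$$
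when $f$ and the profiles are polynomials. The constant does not depend on the directions. Since $p<\infty$, the general case follows by density. ∎

The exponent $1-2/p$ is familiar from the powers of the Ahlfors–Beurling operator [8]. The smaller exponent for $p<2$ comes from restricting $t(D)$ to radial functions.

## 5 Radial functions for which ridge approximation is better

For $p<2$ we shall make the error of the rectangle rule concentrate on a set of small measure. For $p>2$ we shall make it spread out.

We use two standard facts on integrals $\int\psi\,e^{in\varphi}$ with smooth compactly supported amplitude [9, Ch. VIII, §1]. If $\varphi'\ne0$ on the support, the integral is $O(n^{-L})$ for every $L$. If there is one nondegenerate critical point, the stationary phase formula holds with remainder $O(n^{-3/2})$. Both statements are uniform over compact smooth families of data.

**1. A construction for $p<2$.** Fix $A\ge3$ and $\chi\in C_0^\infty(\frac16,\frac13)$ with $0\le\chi\le1$. Let $\Phi$ be a real function, smooth near $\operatorname{supp}\chi$, such that
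$$-2\Phi'(s)\sqrt{1-s^2}>A\quad\text{on }\operatorname{supp}\chi.\tag{9}$$
Put $F_n:=\chi e^{2in\Phi}$ and
$$v_k(\mathbf x):=\frac1{2\pi}\int_0^{2\pi}F_n(\mathbf x\cdot\mathbf e_\theta)e^{-2ikn\theta}\,d\theta,\qquad k\in\mathbb Z.$$
The function $f_n:=v_0$ is radial, and so is every $|v_k|$. By Poisson summation,
$$R_n(\mathbf x):=\frac1{2n}\sum_{j=1}^{2n}F_n(\mathbf x\cdot\mathbf e_{\pi j/n})=f_n(\mathbf x)+\sum_{k\ne0}v_k(\mathbf x).\tag{10}$$
Opposite directions can be merged, so $R_n\in\mathcal R_n$. In what follows, the constants in $O(\cdot)$ may depend on $A,\chi,\Phi$.

**Lemma 5.** *The following statements hold with absolute constants $c,C>0$.*

1) $\displaystyle\liminf_{n\to\infty}\sqrt n\;\mathcal{PA}_{An}(f_n)_1\ge c\int\chi^2|\Phi'|^{-1/2}\,ds$.

2) $\displaystyle\limsup_{n\to\infty}\sqrt n\,\|v_k\|_2\le C$ *for each $k$.*

3) *Let $K\ge1$ be an integer. Suppose that $|\partial_\theta\Phi(\mathbf x\cdot\mathbf e_\theta)|<K+1$ whenever $\mathbf x\in\mathbb B$ and $\mathbf x\cdot\mathbf e_\theta\in\operatorname{supp}\chi$. Then $\sum_{|k|>K}|v_k|=O(n^{-2})$ uniformly in $\mathbb B$.*

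*Proof.* By (9), the phase $2\Phi(s)+\nu\arccos s$ has no critical points on $\operatorname{supp}\chi$ for $|\nu|\le A$. Hence
$$\int F_n(s)\,e^{il\arccos s}\,ds=O(n^{-5})\quad\text{uniformly in }|l|\le An.\tag{11}$$

1) Let $P\in\mathcal P_{An}$ be a radial best $L^1$-approximation of $f_n$, and regard both as functions of $r=|\mathbf x|$. Since $|f_n|\le1$, we have $\|P\|_1\le2\pi$. Nikol'skii's inequality, applied in the variable $r^2\in[0,1]$, gives $\max_{[-1,1]}|P|=O(n^2)$. Therefore
$$P(r)=\sum_{0\le l\le An}b_l\cos(l\arccos r),\qquad b_l=O(n^2).$$
By (11), $\int P\,\overline{F_n}\,dr=O(n^{-2})$.

For $r\in\operatorname{supp}\chi$, the phase $\Phi(r\cos\theta)$ has only the critical point $\theta=0$ on the support of $\chi(r\cos\theta)$. Its second derivative there is $r|\Phi'(r)|$. Thus
$$f_n(r)=\frac{e^{i\pi/4}F_n(r)}{2\sqrt{\pi nr|\Phi'(r)|}}+O(n^{-3/2}).$$
The claim follows because $\big|\int(f_n-P)\overline{F_n}\,dr\big|\le\|f_n-P\|_1$.

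2) By (5) and orthogonality,
$$\|v_k\|_2^2\le\sum_m\frac{|\hat F_n(m)|^2}{m+1}.$$
By (11), $\hat F_n(m)=O(n^{-5})$ for $m+1\le An$. The remaining terms sum to at most $\pi/(An)$, since $\sum_m|\hat F_n(m)|^2\le\pi$.

3) For $|k|>K$, the $\theta$-derivative of $k^{-1}\Phi(\mathbf x\cdot\mathbf e_\theta)-\theta$ is bounded away from zero, uniformly in $k$ and $\mathbf x$. Two integrations by parts give $v_k=O((nk)^{-2})$. ∎

**2. Sharpness of Theorem 2 for $1\le p\le2$.** Take $A=3$, any $\chi\not\equiv0$ as above, and
$$\Phi(s)=\arccos(s/r_0),\qquad r_0=\tfrac35 .$$
The left side of (9) is at least $2/r_0>3$.

Write $\varphi(\theta)=\Phi(r\cos\theta)$ and $s=r\cos\theta$. For $r\le1$ and $s\in\operatorname{supp}\chi$,
$$\varphi'(\theta)^2=\frac{r^2-s^2}{r_0^2-s^2}\le\frac{25}7<4 .$$
So Lemma 5, part 3), applies with $K=1$. For $k=\pm1$ and $r\ne r_0$,
$$\frac1{\varphi'-k}=\frac{(\varphi'+k)(r_0^2-s^2)}{r^2-r_0^2},$$
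and the numerator has bounded derivatives in $\theta$. Two integrations by parts, together with $|v_k|\le1$, give
$$|v_{\pm1}(\mathbf x)|\le C\big(1+n\,\big||\mathbf x|^2-r_0^2\big|\big)^{-2}.$$

By (10), $\mathcal{NRA}_n(f_n)_p\le Cn^{-1/p}$. By Lemma 5 and Hölder's inequality, $\mathcal{PA}_{3n}(f_n)_p\ge cn^{-1/2}$ for large $n$. Hence
$$\mathcal K_p(n,3)\ge cn^{1/p-1/2}\quad\text{for large }n.$$

**3. Proof of Theorem 3 for $1\le p<2$.** For large $A$, several terms of (10) must be concentrated at once. Using a set of Besicovitch type for this purpose goes back to Fefferman [10]. The digit construction below is a simple variant of Sawyer's [11].

Let $K=\lceil2A\rceil$, and let $N\ge2A^2$ be an integer. Expand $s^2=\sum_{j\ge1}d_jN^{-j}$ in base $N$, and put
$$\beta(s):=A^{-2}-\sum_{k=1}^Kk^{-2}d_{k+1}N^{-k-1}.$$
This is a step function with values in $[\frac12A^{-2},A^{-2}]$. Choose $\chi$ with support avoiding its finitely many jumps and with $\int\chi^2\ge1/7$. Put $\Phi(s)=-s\,\beta(s)^{-1/2}$.

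Then $A\le-\Phi'\le\sqrt2A$ on $\operatorname{supp}\chi$. So (9) and the hypothesis of Lemma 5, part 3), hold. In particular,
$$\liminf_{n\to\infty}\sqrt n\;\mathcal{PA}_{An}(f_n)_p\ge cA^{-1/2},\tag{12}$$
with $c$ independent of $N$.

With $s=\mathbf x\cdot\mathbf e_\theta$, we have $(\partial_\theta\Phi)^2=(|\mathbf x|^2-s^2)/\beta(s)$. The phase of $v_k(\mathbf x)$ can therefore have a critical point only if
$$|\mathbf x|^2=s^2+k^2\beta(s)\quad\text{for some }s\in\operatorname{supp}\chi.$$
For $1\le k\le K$,
$$s^2+k^2\beta(s)=k^2A^{-2}+\sum_{j\ge1}b_{kj}\,d_jN^{-j},\qquad |b_{kj}|\le K^2,\quad b_{k,k+1}=0 .$$
Fixing $d_1,\dots,d_k$ confines this number to a closed interval of length $2K^2N^{-k-1}$. There are $N^k$ such intervals. Hence the possible values of $|\mathbf x|^2$, for all $0<|k|\le K$ together, lie in a compact set of measure at most $2K^3/N$.

Let $\mathcal U$ be an open neighbourhood of that set, of measure at most $3K^3/N$. For $0<|k|\le K$ we have $v_k=O(n^{-2})$ uniformly on $\{\mathbf x\in\mathbb B:|\mathbf x|^2\notin\mathcal U\}$. The rest of $\mathbb B$ has area at most $3\pi K^3/N$. There we use Hölder's inequality and Lemma 5, part 2). By (10),
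$$\limsup_{n\to\infty}\sqrt n\,\|f_n-R_n\|_p\le CK\,(K^3/N)^{1/p-1/2}.$$
Together with (12), this gives
$$\liminf_{n\to\infty}\mathcal K_p(n,A)\ge c(p,A)\,N^{1/p-1/2}.$$
Since $N$ is arbitrarily large, the assertion follows. ∎

**4. Proof of Theorem 3 for $2<p\le\infty$.** Fix a nonzero Schwartz function $F$ on $\mathbb R$ with spectrum in $[1,2]$. Then
$$\phi(\mathbf x):=\frac1{2\pi}\int_0^{2\pi}F(\mathbf x\cdot\mathbf e_\theta)\,d\theta$$
is a nonzero radial Schwartz function, because its Fourier transform is a constant multiple of $(\mathcal FF)(|\boldsymbol\eta|)/|\boldsymbol\eta|$. For $n\ge2$ and $\lambda\ge n$, put
$$f(\mathbf x)=\phi(\lambda\mathbf x),\qquad R(\mathbf x)=\frac1n\sum_{j=1}^nF(\lambda\,\mathbf x\cdot\mathbf e_{2\pi j/n}).$$

The variation of $\theta\mapsto F(\lambda\,\mathbf x\cdot\mathbf e_\theta)$ over a period is at most $2\int|F'|$. Hence $\|f-R\|_\infty\le C/n$.

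Choose a Schwartz function $W$ with spectrum in the unit disc and $|W|\ge1$ on $\mathbb B$. The spectra of the $n$ terms of $R$ lie on segments at mutual distances at least $2\lambda\sin(\pi/n)\ge4$. After multiplication by $W$, these terms are therefore orthogonal in $L^2(\mathbb R^2)$. Each has squared norm at most $C/(n^2\lambda)$. Thus $\|R\|_2\le C/n$. Also $\|f\|_2\le C/\lambda\le C/n$.

The estimates in $L^2$ and $L^\infty$ together give
$$\mathcal{NRA}_n(f)_p\le\|f-R\|_p\le C/n.\tag{13}$$

Let $P\in\mathcal P_{An}$ be a best $L^p$-approximation of $f$. Then $\|P\|_p\le2\|f\|_p\le C\lambda^{-2/p}$. Put $\Omega=[-\frac14,\frac14]^2$ and $\delta g(\mathbf x)=g(\mathbf x+\mathbf e_0/\lambda)-g(\mathbf x)$. Since $\phi$ is not periodic, scaling gives $\|\delta f\|_{L^p(\Omega)}\ge c\lambda^{-2/p}$ for large $\lambda$.

For univariate polynomials $g$ of degree at most $N$, Bernstein's inequality in $L^p$ [12, Ch. 8] gives
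$$\|g'\|_{L^p(-1/2,1/2)}\le C_pN\|g\|_{L^p(-3/4,3/4)}.$$
Applying it on horizontal lines, we get $\|\delta P\|_{L^p(\Omega)}\le C_p(An/\lambda)\|P\|_p$ for $\lambda\ge4$. Therefore
$$c\lambda^{-2/p}\le2\,\mathcal{PA}_{An}(f)_p+C_p\frac{An}\lambda\,\lambda^{-2/p}.$$
Take $\lambda=Ln$ with $L=L(p,A)$ sufficiently large. Then $\mathcal{PA}_{An}(f)_p\ge c(p,A)\,n^{-2/p}$. With (13), this proves
$$\mathcal K_p(n,A)\ge c(p,A)\,n^{1-2/p}.$$
The case $A=3$ also completes the proof of Theorem 2. ∎

## 6 Comments and open problems

**1.** We do not know the best constants in Theorem 1. The lower one cannot exceed $\sqrt{2/3}$, because $\mathcal E_1(\Lambda_1)=1$ and, by (6), $\mathcal{NRA}_1(\Lambda_1)^2=2/3$. If the factor $2$ in Lemma 1 can be replaced by $3/2$, then $\sqrt{2/3}$ is the best constant.

**2.** For $p=\infty$ we have proved only the lower bound $\mathcal K_\infty(n,A)\ge c(A)\,n$. A matching upper bound remains open. The argument of Section 4 does not give it, since $t(D)\mathcal M$ is only of weak type $(1,1)$.

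**3.** The quantity $\mathcal K_p(n,A)$ is nonincreasing in $A$. Theorems 2 and 3 thus show that $\mathcal K_p(n,A)\asymp n^{1-2/p}$ for $2<p<\infty$ and every fixed $A\ge3$. For $1\le p<2$ and $A>3$ they show only that $\mathcal K_p(n,A)$ tends to infinity and is $O(n^{1/p-1/2})$. Its order for large $A$ is an open problem.
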